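\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\def\bbC{\mathbb{C}}
\def\bbP{\mathbb{P}}
\def\bc{\pmb{c}}\def\be{\pmb{e}}\def\bg{\pmb{g}}\def\bp{\pmb{p}}
\def\br{\pmb{r}}\def\bu{\pmb{u}}\def\bv{\pmb{v}}\def\bx{\pmb{x}}\def\bz{\pmb{z}}
\def\cE{\mathcal{E}}\def\cQ{\mathcal{Q}}\def\cU{\mathcal{U}}\def\cX{\mathcal{X}}
\def\wtd{\widetilde}\def\what{\widehat}
\def\HH{\mathrm{H}}\def\T{\mathrm{T}}\def\F{\mathrm{F}}\def\reg{\mathrm{reg}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Two Sharp Thresholds for the Optimality of the Truncated SVD in the Rectangular Multiparameter Eigenvalue Problem}
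\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rectangular multiparameter eigenvalue problem (RMEP) with $k$ equations, whose matrices have $n_1,\dots,n_k$ columns, may have no solution. Han, Zhang and Li showed that the least cost of perturbing it to have $N=n_1\cdots n_k$ independent eigenvectors is that of a truncated SVD, under rank constraints on the perturbed problem and two hypotheses on the data. We show that the hypotheses are unnecessary. We then drop the rank constraints and ask for any number $\ell\le N$ of eigen-tuples, where $k\ge2$ and $2\le n_1\le\dots\le n_k$. If the perturbed problem must be regular and have $\ell$ distinct eigenvalues, the least cost is that of the truncated SVD for all data whenever $\ell>N-(n_1-1)N/(n_1n_k)$. If only $\ell$ independent eigenvectors are required, the same holds already for $\ell\ge kn_k$, provided the data are sufficiently close to a generic noise-free problem. Both thresholds are sharp when the last equation has more rows than columns. The first comes from an exact bound on how many eigenvalues of a regular square problem can survive an additional independent row.
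\end{abstract}

\medskip\noindent
{\bf Keywords.} Rectangular multiparameter eigenvalue problem; minimal perturbation; truncated SVD; Cayley--Bacharach property; general position

\medskip\noindent
{\bf AMS subject classifications.} 65F15, 65F20, 15A18, 15A22, 14M12

\tableofcontents

\section{Introduction}\label{sec:intro}
Let $A_i,B_{i1},\dots,B_{ik}\in\bbC^{m_i\times n_i}$ with $m_i\ge n_i$ for $1\le i\le k$. The \emph{rectangular multiparameter eigenvalue problem} (RMEP) asks for scalars $\lambda_1,\dots,\lambda_k$ and nonzero vectors $\bx_i\in\bbC^{n_i}$ such that
\begin{equation}\label{eq:RMEP}
A_i\bx_i=\lambda_1B_{i1}\bx_i+\dots+\lambda_kB_{ik}\bx_i\quad\mbox{for $1\le i\le k$}.
\end{equation}
If all $m_i=n_i$, this is the classical \emph{multiparameter eigenvalue problem} (MEP) \cite{atki}, which generically has $N:=n_1\cdots n_k$ eigenvalue tuples. With extra rows, such as those produced by least-squares spectral discretizations, there is generically no solution.

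Han, Zhang and Li \cite{hzl} define $\ell$ approximate eigen-tuples through a nearest problem that has $\ell$ exact ones with independent eigenvectors. Let $\theta_\ell$ be the squared Frobenius distance to the set of such problems. For $\ell=N$ they require in addition that each block $M_i:=[A_i,B_{i1},\dots,B_{ik}]$ have rank at most $n_i$ after perturbation. They compare the resulting quantity $\wtd\theta_N$ with the error of the truncated SVD,
\begin{equation}\label{eq:phi}
\varphi:=\sum_{i=1}^k\sum_{j>n_i}\sigma_j^2(M_i),
\end{equation}
and prove $\wtd\theta_N\ge\varphi$, with equality under two hypotheses. The unconstrained $\theta_N$ and the range $1<\ell<N$ are left open. This paper studies how far the formula \eqref{eq:phi} extends.

\subsection{Earlier work}
For $k=1$ the minimal perturbation problem is due to Boutry, Elad, Golub and Milanfar \cite{begm}. Chu and Golub \cite{chgo} studied it further, and Ito and Murota \cite{itmu} solved the case $\ell=n_1$ by an SVD. Distances to pencils with specified eigenvalues are treated in \cite{kmnt}. The algorithms of \cite{hkp} and the perturbation theory of \cite{vdd} concern a different rectangular problem, with one equation and several parameters. For $k\ge2$ and $\ell>1$ we know of no result on $\theta_\ell$ beyond \cite{hzl}.

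Our eigenvalue count is a statement of Cayley--Bacharach type \cite{egh}. Its closest relative is Lazarsfeld's bound \cite[Exercise 4.12]{laza} (see also \cite{hlu}): a nonconstant map to $\bbP^1$ from a smooth complete intersection curve of type $2\le a_1\le\dots\le a_{k-1}$ has degree at least $(a_1-1)a_2\cdots a_{k-1}$. The same number appears in Theorem~\ref{thm:count}, and we borrow from \cite{laza} the idea of working on an auxiliary surface. Our curves may be singular, reducible and nonreduced, so we replace Lazarsfeld's vector bundle argument by the linearization of forms from \cite{chil,bahe,hub}. A proof of the Eisenbud--Green--Harris conjecture in characteristic zero, by forms with coefficients in a division algebra, was announced in \cite{oai}. We do not use it, and Remark~\ref{rk:forms} shows that our count does not follow from the degrees of the equations alone.

\subsection{Contributions}
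In items 2--4 we assume $k\ge2$ and $2\le n_1\le\dots\le n_k$, and we put
\begin{equation}\label{eq:lstar}
\ell_*:=N-\frac{(n_1-1)N}{n_1n_k}.
\end{equation}
An RMEP is \emph{regular} if the rows of each equation can be combined to give an MEP with finitely many eigenvalues, those at infinity included.
\begin{enumerate}
\item The equality $\wtd\theta_N=\varphi$ holds for all data (Theorem~\ref{thm:tilde}). This removes both hypotheses of \cite[Theorem 5.3]{hzl} by a short density argument.
\item A regular RMEP with $\rank(M_i)>n_i$ for some $i$ has at most $\ell_*$ distinct eigenvalues, and this number is attained if $m_k>n_k$ (Theorem~\ref{thm:count}).
\item The squared distance to the regular RMEPs with $\ell$ distinct eigenvalues equals $\varphi$ for all data if $\ell_*<\ell\le N$. No rank constraint is imposed. If $m_k>n_k$, the statement fails for every $\ell\le\ell_*$ (Theorem~\ref{thm:worst}).
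\item For almost every noise-free problem and all sufficiently small noise, the unmodified quantity of \cite{hzl} satisfies $\theta_\ell=\varphi$ for $kn_k\le\ell\le N$. If the noise makes $\rank(M_k)>n_k$, then $\theta_\ell<\varphi$ for every $\ell<kn_k$ (Theorem~\ref{thm:noise}).
\end{enumerate}
Some restriction is unavoidable in items 3 and 4, because $\theta_N=0<\varphi$ can occur.

\subsection{Organization and notation}
Section~\ref{sec:review} recalls the framework of \cite{hzl}. Section~\ref{sec:form} introduces the regular formulation and proves item 1. Section~\ref{sec:worst} treats arbitrary data, and Section~\ref{sec:noise} treats data with small noise. Counterexamples are given in Section~\ref{sec:egs} and conclusions in Section~\ref{sec:concl}. Appendix~\ref{sec:app} proves some standard facts on MEPs.

We identify an RMEP with $M=(M_1,\dots,M_k)$ and set $\|M\|^2=\sum_i\|M_i\|_{\F}^2$. The letter $C$ is used in place of $M$ for MEPs. Singular values $\sigma_j(\cdot)$ are in decreasing order, and $\be_j$ is a coordinate vector. A \emph{form} is a homogeneous element of $S=\bbC[z_0,\dots,z_k]$. The common zero set of some forms in the projective space $\bbP^k$ is $V(\cdots)$, and $\dim\emptyset=-1$. We often use that intersecting with the zero set of a form of positive degree lowers the dimension by at most one. ``Almost every'' refers to Lebesgue measure.

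\section{Minimal perturbation framework for RMEP, a review}\label{sec:review}
For $\bz=[z_0,\dots,z_k]^{\T}$ put
\[
W_i(\bz)=z_0A_i+z_1B_{i1}+\dots+z_kB_{ik},\quad\mbox{so that}\quad W_i(\bz)\bx=M_i(\bz\otimes\bx).
\]
An \emph{eigen-tuple} $(\bz,\bx_1,\dots,\bx_k)$ consists of nonzero vectors with $W_i(\bz)\bx_i=0$ for all $i$. Its \emph{eigenvalue} is the point $[\bz]\in\bbP^k$ and its \emph{eigenvector} is $\bx_1\otimes\dots\otimes\bx_k$. The solutions of \eqref{eq:RMEP} correspond to the finite eigenvalues $\bz=[1,-\lambda_1,\dots,-\lambda_k]^{\T}$.

The two formulations (3.1) and (5.1) of \cite{hzl} are
\begin{align}
\theta_\ell&=\inf\big\{\|\what M-M\|^2:\ \mbox{$\what M$ has $\ell$ linearly independent eigenvectors}\big\},\label{eq:theta}\\
\wtd\theta_N&=\inf\big\{\|\what M-M\|^2:\ \mbox{$\what M$ is feasible for $\theta_N$, and $\rank(\what M_i)\le n_i$ for all $i$}\big\}.\label{eq:tilde}
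\end{align}
We admit infinite eigenvalues, which changes no infimum in this paper. Indeed, replacing each $\what M_i$ by $\what M_i(G\otimes I_{n_i})$ for a suitable invertible $G$ close to $I_{k+1}$ makes any $\ell$ given eigenvalues finite and preserves all constraints.

By the Eckart--Young theorem \cite{ecyo},
\begin{equation}\label{eq:EY}
\|\what M-M\|^2\ge\varphi\quad\mbox{whenever $\rank(\what M_i)\le n_i$ for all $i$}.
\end{equation}
We call $\what M$ a \emph{truncated SVD} of $M$ if it has these ranks and gives equality. Equivalently, $\what M_i=U_iU_i^{\HH}M_i$, where the columns of $U_i$ are $n_i$ leading left singular vectors of $M_i$.

The equality $\wtd\theta_N=\varphi$ is proved in \cite[Theorem 5.3]{hzl} under two hypotheses. First, for each $i$, the leading $n_i\times n_i$ block of the right singular vector matrix of $M_i$ has 2-norm less than one. Second, the MEP formed from the leading right singular vectors has $N$ independent eigenvectors.

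For $k=1$ the rank constraint is automatic, as in \cite{itmu}: $n_1$ independent eigenvectors give $n_1$ independent null vectors $\bz\otimes\bx_1$ of a matrix with $2n_1$ columns. For $k\ge2$ one needs $kn_i$ independent null vectors $\bz\otimes\bx_i$ of $\what M_i$. We shall determine how many eigen-tuples it takes to supply them.

\section{A regular minimal perturbation formulation}\label{sec:form}
A \emph{compression} of $M$ is an MEP $(P_1M_1,\dots,P_kM_k)$ with $P_i\in\bbC^{n_i\times m_i}$. Every eigen-tuple of $M$ is an eigen-tuple of each compression. Thus $M$ is \emph{regular} if some compression has finitely many eigenvalues in $\bbP^k$. An MEP is called \emph{simple} if it has exactly $N$ eigenvalues in $\bbP^k$. An example is the \emph{grid problem}
\begin{equation}\label{eq:grid}
W_i(\bz)=\diag(z_i-z_0,\ z_i-2z_0,\ \dots,\ z_i-n_iz_0),\quad 1\le i\le k,
\end{equation}
whose eigenvalues are $[1:t_1:\dots:t_k]$ with $t_i\in\{1,\dots,n_i\}$, and whose vectors are $\bx_i=\be_{t_i}$.

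The following facts are classical (cf.\ \cite{atki}). A proof is given in Appendix~\ref{sec:app}.

\begin{lemma}\label{lm:MEP}
\begin{enumerate}[{\rm (a)}]
\item For a regular RMEP, the subspaces $\ker W_1(\bz)\otimes\dots\otimes\ker W_k(\bz)$ belonging to distinct eigenvalues are linearly independent.
\item If $C$ is a simple MEP, then $\dim\ker C_i=kn_i$ for all $i$, and $\dim\ker W_i(\bz)=1$ at every eigenvalue.
\item The simple MEPs form an open set whose complement has measure zero. On this set the eigen-tuples vary continuously, up to order and scaling.
\end{enumerate}
\end{lemma}

Distinct eigenvalues are already required in the formulation for $k=1$ recalled in \cite[(2.2)]{hzl}. We keep that requirement, add regularity, and define
\begin{equation}\label{eq:reg}
\theta_\ell^{\reg}=\inf\big\{\|\what M-M\|^2:\ \mbox{$\what M$ is regular and has at least $\ell$ distinct eigenvalues}\big\}.
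\end{equation}
There is no rank constraint in \eqref{eq:reg}.

\begin{theorem}\label{thm:tilde}
For every RMEP, $\wtd\theta_N=\varphi$, and $\theta_\ell\le\theta_\ell^{\reg}\le\varphi$ for $1\le\ell\le N$.
\end{theorem}

\begin{proof}
Lemma~\ref{lm:MEP}(a) gives $\theta_\ell\le\theta_\ell^{\reg}$, and \eqref{eq:EY} gives $\wtd\theta_N\ge\varphi$. Write a truncated SVD as $\what M_i=U_iC_i$ with $U_i^{\HH}U_i=I_{n_i}$. By Lemma~\ref{lm:MEP}(c), for each $\epsilon>0$ there is a simple MEP $C'$ with $\|C'-C\|<\epsilon$. The problem $M'=(U_iC_i')_{i=1}^k$ is regular, has $N$ distinct eigenvalues, and has $\rank(M_i')\le n_i$. It is therefore feasible for both \eqref{eq:tilde} and \eqref{eq:reg}, and $\|M'-M\|\le\sqrt\varphi+\epsilon$. Let $\epsilon\to0$.
\end{proof}

From here on, except in the appendix, we assume
\[
k\ge2\quad\mbox{and}\quad 2\le n_1\le\dots\le n_k .
\]
The ordering is only a numbering of the equations.

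\section{Seek $\ell$ approximate eigen-tuples for arbitrary data}\label{sec:worst}
We will show that a regular RMEP with enough eigenvalues satisfies the rank constraints of \eqref{eq:tilde} automatically.

\subsection{Matrices of linear forms}\label{ssec:alg}
For an $s\times s$ matrix $L$ of linear forms, let $\coker L=S^s/LS^s$, graded so that its generators have degree $0$. Tensor products of modules are taken over $S$, and the empty product is $S$. For a graded module $\cX$, the part of degree $t$ is $\cX_t$. For $\bp\in\bbC^{k+1}$ we write $\cX(\bp)=\cX/\mathfrak m_{\bp}\cX$, where $\mathfrak m_{\bp}$ is the ideal of all polynomials vanishing at $\bp$. Evaluation at $\bp$ commutes with tensor products, and $(\coker L)(\bp)=\bbC^s/\range L(\bp)$.

We use one fact from commutative algebra \cite[Theorem 2.1.2]{brhe}: forms $\phi_1,\dots,\phi_r$ of positive degree are a regular sequence on a graded Cohen--Macaulay module $\cX$ if and only if $\cX/(\phi_1,\dots,\phi_r)\cX$ has Krull dimension $r$ less than that of $\cX$.

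\begin{lemma}\label{lm:CM}
Let $L_1,\dots,L_q$, $q\le k$, be square matrices of linear forms, of orders $s_1,\dots,s_q$. Suppose that $Y=V(\det L_1,\dots,\det L_q)$ has dimension $k-q$, and let $\cX=\bigotimes_j\coker L_j$. Then:
\begin{enumerate}[{\rm (a)}]
\item $\sum_t(\dim\cX_t)\,\tau^t=s_1\cdots s_q/(1-\tau)^{k+1-q}$;
\item forms $\phi_1,\dots,\phi_r$ of positive degree with $\dim\big(Y\cap V(\phi_1,\dots,\phi_r)\big)=k-q-r$ are a regular sequence on $\cX$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cX^{(j)}$ be the product of the first $j$ factors. Its support is the cone over $V(\det L_1,\dots,\det L_j)$, which has dimension $k+1-j$. We show by induction that $\cX^{(j)}$ is Cohen--Macaulay, starting from $\cX^{(0)}=S$.

If $\cX^{(j-1)}$ is Cohen--Macaulay, then $\det L_j$ is a nonzerodivisor on it. Multiplying by the adjugate shows that $L_j$ is injective on $(\cX^{(j-1)})^{s_j}$. The cokernel of this map is $\cX^{(j)}$, so the depth drops by at most one and $\cX^{(j)}$ is Cohen--Macaulay. The map has degree one, so the Hilbert series is multiplied by $s_j(1-\tau)$. This proves (a), and (b) follows from the fact quoted above.
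\end{proof}

\begin{lemma}\label{lm:eval}
Let $\cX$ be a finitely generated graded module and $h$ a linear form. Let $\Gamma\subset\bbC^{k+1}$ be a finite set on which $h=1$. Homogeneous elements of $\cX$ whose images span $\cX/h\cX$ also have images that span $\bigoplus_{\bp\in\Gamma}\cX(\bp)$. In particular,
\[
\sum_{\bp\in\Gamma}\dim\cX(\bp)\le\dim\cX/h\cX .
\]
\end{lemma}

\begin{proof}
By induction on the degree, these elements generate $\cX$ over $\bbC[h]$. The map $\cX\to\bigoplus_{\bp}\cX(\bp)$ is onto by the Chinese remainder theorem, and $h$ acts as the identity on its target.
\end{proof}

The next lemma is known \cite{chil,bahe}. We include the construction.

\begin{lemma}\label{lm:lin}
For a nonzero form $f$ of degree $a\ge1$ there are an integer $\rho\ge1$ and a matrix $L$ of linear forms, of order $a\rho$, with $L^a=fI$. Consequently $V(\det L)=V(f)$, and $\dim(\coker L)(\bp)\ge\rho$ whenever $f(\bp)=0$.
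\end{lemma}

\begin{proof}
Write $f=\sum_{\nu=1}^r l_{\nu1}\cdots l_{\nu a}$ with linear forms $l_{\nu s}$, and let $\omega$ be a primitive $a$th root of unity. Define $a\times a$ matrices by $J_\nu\be_s=l_{\nu s}\be_{s+1}$ and $\Omega\be_s=\omega^s\be_s$, with indices modulo $a$. Then $\Omega J_\nu=\omega J_\nu\Omega$. The matrices
\[
K_\nu=\Omega^{\otimes(\nu-1)}\otimes J_\nu\otimes I_a^{\otimes(r-\nu)}
\]
therefore satisfy $K_\nu K_\mu=\omega K_\mu K_\nu$ for $\mu<\nu$, and $K_\nu^a=l_{\nu1}\cdots l_{\nu a}I$. By the $q$-binomial theorem, $YX=\omega XY$ implies $(X+Y)^a=X^a+Y^a$. Hence $L=\sum_\nu K_\nu$ satisfies $L^a=fI$, and $\rho=a^{r-1}$. If $f(\bp)=0$, then $L(\bp)^a=0$, so $L(\bp)$ has at least $\rho$ nilpotent Jordan blocks.
\end{proof}

\subsection{How many eigenvalues survive an extra row?}

\begin{theorem}\label{thm:count}
Fix $i$, and let $a_1\le\dots\le a_{k-1}$ be the numbers $n_j$ with $j\ne i$. A regular RMEP with $\rank(M_i)>n_i$ has at most $N-\delta_i$ distinct eigenvalues, where
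\[
\delta_i=(a_1-1)a_2\cdots a_{k-1}=\Big(1-\frac1{a_1}\Big)\frac N{n_i}.
\]
The bound is attained for all sizes with $m_i>n_i$.
\end{theorem}

\begin{proof}
Choose a compression $(P_jM_j)_{j=1}^k$ with finitely many eigenvalues. Put
\[
n=n_i,\qquad T=(P_iW_i)^{\T},\qquad g=\det T .
\]
Let $f_1,\dots,f_{k-1}$, of degrees $a_1,\dots,a_{k-1}$, be the forms $\det(P_jW_j)$ with $j\ne i$. Then
\begin{equation}\label{eq:finite}
V(g,f_1,\dots,f_{k-1})\ \mbox{is finite},
\end{equation}
and in particular $g\ne0$. Some row of $M_i$ lies outside the row space of $P_iM_i$. Let $\bc^{\T}$ be the corresponding row of $W_i$. Thus $\bc$ is a vector of linear forms, and
\begin{equation}\label{eq:c}
\bc\ne T\bv\quad\mbox{for all $\bv\in\bbC^n$}.
\end{equation}
At an eigen-tuple $(\bp,\bx_1,\dots,\bx_k)$ of $M$, the forms in \eqref{eq:finite} vanish and
\begin{equation}\label{eq:left}
\bx_i^{\T}\,[T(\bp),\ \bc(\bp)]=0 .
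\end{equation}
We will build a module that has dimension at least $\rho$ at each eigenvalue, and at most $\rho(N-\delta_i)$ modulo a linear form.

\medskip\noindent
\emph{Step 1: a set of codimension two.}
Write $T^{-1}\bc$ by Cramer's rule and cancel common factors. This gives forms $g_0,g_1,\dots,g_n$ of a common degree $b$, with no common factor, such that $g_0$ divides $g$ and
\begin{equation}\label{eq:cramer}
g_0\,\bc=T\bg,\qquad \bg=[g_1,\dots,g_n]^{\T}.
\end{equation}
By \eqref{eq:c}, $b\ge1$. Each irreducible factor of $g_0$ divides $\xi^{\T}\bg$ only for $\xi$ in a proper subspace of $\bbC^n$. We may therefore fix $\xi$ such that $g_*=\xi^{\T}\bg$ is coprime to $g_0$. Then $Z=V(g_0,g_*)$ has dimension $k-2$ and lies in $V(g)$.

\medskip\noindent
\emph{Step 2: a surface that meets $Z$ in a finite set.}
For $j=k-1,\dots,2$ we construct forms $f_j'\in f_j+(f_1,\dots,f_{j-1})$ of degree $a_j$ such that
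\[
Z_j:=Z\cap V(f_j',\dots,f_{k-1}')\quad\mbox{has dimension at most $j-2$}.
\]
Start with $Z_k=Z$; for $k=2$ nothing more is needed. Suppose $Z_{j+1}$ has been constructed, and let $Y$ be an irreducible component of it of dimension $j-1\ge1$. If $f_1,\dots,f_j$ all vanished on $Y$, then so would $f_{j+1},\dots,f_{k-1}$ and $g$, contrary to \eqref{eq:finite}. Choose a linear form $w$ that vanishes identically on no such $Y$, and set
\[
f_j'=f_j+\sum_{r<j}\tau_r\,w^{a_j-a_r}f_r .
\]
For each $Y$, the vectors $(\tau_r)$ for which $f_j'$ vanishes on $Y$ lie in a proper affine subspace. Any choice outside these finitely many subspaces works.

Write $f'$ for the list $f_2',\dots,f_{k-1}'$. The lists $(f_1,f')$ and $(f_1,\dots,f_{k-1})$ generate the same ideal. Choose a linear form $h$ with no zero on the finite set \eqref{eq:finite} or on the finite set $Z_2$. Then
\begin{equation}\label{eq:empty}
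V(f',h,g,f_1)=\emptyset,\qquad V(f',h,g_0,g_*)=\emptyset .
\end{equation}
Each list in \eqref{eq:empty} has $k+1$ members. Hence $V(f',h)$ has dimension one and $V(f',h,g)$ is finite. Choose a linear form $y$ with $V(f',h,g,y)=\emptyset$.

\medskip\noindent
\emph{Step 3: linearization.}
For $2\le j\le k-1$, Lemma~\ref{lm:lin} gives $L_j$ of order $a_j\rho_j$ with $L_j^{a_j}=f_j'I$. Put $\rho=\prod_j\rho_j$ and $s=\rho\,a_2\cdots a_{k-1}$, and define
\[
\cU=\bigotimes_{j=2}^{k-1}\coker L_j,\qquad \bar\cU=\cU/h\cU,\qquad \cE=\bar\cU^n/T\bar\cU^n .
\]
Apply Lemma~\ref{lm:CM} to $L_2,\dots,L_{k-1},[h]$, and then to $L_2,\dots,L_{k-1},[h],T$. We obtain:
\begin{enumerate}[(i)]
\item $\dim\bar\cU_0=s$, the pair $g_0,g_*$ is a regular sequence on $\bar\cU$, and $g$ is a nonzerodivisor on $\bar\cU$, so that $T$ is injective on $\bar\cU^n$;
\item $\dim\cE_t=ns$ for all $t\ge0$, and each of $y$ and $f_1$ is a nonzerodivisor on $\cE$.
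\end{enumerate}

\medskip\noindent
\emph{Step 4: the map $\bar\cU_0\to\cE_1$, $u\mapsto\bc u$, is injective.}
Suppose that $\bc u=T\bv$ in $\bar\cU^n$ for some $\bv\in\bar\cU_0^n$. By \eqref{eq:cramer}, $T(\bg u-g_0\bv)=0$. Hence $\bg u=g_0\bv$ by (i), and so $g_*u=g_0\,\xi^{\T}\bv$. Since $g_*$ is a nonzerodivisor on $\bar\cU/g_0\bar\cU$, it follows that $u\in g_0\bar\cU$. But $u$ has degree $0$ and $g_0$ has degree $b\ge1$. Thus $u=0$.

\medskip\noindent
\emph{Step 5: counting.}
Let
\[
\cQ=\cU\otimes\big(S^n/(TS^n+\bc S+f_1S^n)\big),\quad\mbox{so that}\quad \cQ/h\cQ=\cE/(\bc\,\bar\cU+f_1\cE).
\]
We bound $\cQ/h\cQ$ degree by degree.
\begin{itemize}
\item In degree $0$ its dimension is at most $ns$.
\item In degree $t$ with $1\le t<a_1$ its dimension is at most $ns-s$. Indeed, $y^{t-1}\bc\,\bar\cU_0\subset\cE_t$ has dimension $s$, by Step 4 and (ii).
\item In degree $t\ge a_1$ it vanishes, because (ii) gives $f_1\cE_{t-a_1}=\cE_t$.
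\end{itemize}
Therefore
\[
\dim\cQ/h\cQ\le ns+(a_1-1)(n-1)s=s\big(na_1-(a_1-1)\big)=\rho\,(N-\delta_i).
\]
Let $\Gamma$ be the set of eigenvalues of $M$, each represented by the vector $\bp$ with $h(\bp)=1$. At $\bp\in\Gamma$ the forms $f_1$ and $f'$ vanish, so
\[
\cQ(\bp)=\cU(\bp)\otimes\big(\bbC^n/\range[T(\bp),\bc(\bp)]\big).
\]
The first factor has dimension at least $\rho$ by Lemma~\ref{lm:lin}, and the second is nonzero by \eqref{eq:left}. Lemma~\ref{lm:eval} now gives $\rho\,|\Gamma|\le\rho\,(N-\delta_i)$, which is the asserted bound.

\medskip\noindent
\emph{Sharpness.}
Choose $j\ne i$ with $n_j=a_1$. Append the row $(z_j-z_0)\be_1^{\T}$ to $W_i$ in the grid problem \eqref{eq:grid}, and pad with zero rows to reach the prescribed sizes. The result is regular. It has $\rank(M_i)=n_i+1$, because no other row of $W_i$ involves $z_j$. A grid point ceases to be an eigenvalue exactly when $t_i=1$ and $t_j\ne1$, and there are $\delta_i$ such points.
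\end{proof}

\begin{remark}\label{rk:forms}
An extra row adds equations of degree $n_i$, namely new maximal minors. For arbitrary equations of that degree the bound is false. Suppose $n_k\ge\kappa:=\sum_{j<k}(n_j-1)$. The form
\[
\prod_{j<k}\,\prod_{t=2}^{n_j}(z_j-tz_0)\cdot\prod_{t=\kappa+1}^{n_k}(z_k-tz_0)
\]
has degree $n_k$ and is nonzero at exactly $\kappa$ grid points. For $(n_1,n_2,n_3)=(3,3,4)$ we have $\kappa=4$, whereas $\delta_3=6$.
\end{remark}

\subsection{When does $\theta_\ell^{\reg}=\varphi$?}
Since $a_1\ge n_1$ and $n_i\le n_k$, we have $\delta_i\ge\delta_k$ for all $i$. Also $N-\delta_k=\ell_*$, the number in \eqref{eq:lstar}.

\begin{theorem}\label{thm:worst}
\begin{enumerate}[{\rm (a)}]
\item If $\ell_*<\ell\le N$, then $\theta_\ell^{\reg}=\varphi$ for every RMEP. The minimizers of \eqref{eq:reg} are exactly those truncated SVDs that are feasible.
\item If $m_k>n_k$ and $\ell\le\ell_*$, then $\theta_\ell^{\reg}<\varphi$ on a nonempty open set of RMEPs.
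\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{thm:count}, every feasible $\what M$ has $\rank(\what M_i)\le n_i$ for all $i$. Now use \eqref{eq:EY} and Theorem~\ref{thm:tilde}.

(b) The extremal problem of Theorem~\ref{thm:count} with $i=k$ has $\theta_\ell^{\reg}=0<\varphi$. Both quantities are squared distances to fixed sets, so they are continuous in $M$.
\end{proof}

\begin{remark}
Regularity in \eqref{eq:reg} is an inactive constraint if, for some $U_i\in\bbC^{m_i\times n_i}$ with orthonormal columns,
\[
\varphi<\min_{z_0=0,\ \|\bz\|_2=1}\ \sum_{i=1}^k\sigma_{\min}^2\big(U_i^{\HH}W_i(\bz)\big).
\]
Indeed, suppose that $\what M$ is not regular. Then the eigenvalues of $(U_i^{\HH}\what M_i)_{i=1}^k$ contain a curve, and this curve meets the hyperplane $z_0=0$. At a unit vector $\bz$ representing a point of intersection, $\sigma_{\min}(U_i^{\HH}W_i(\bz))\le\|\what M_i-M_i\|_{\F}$ for all $i$. Hence $\|\what M-M\|^2>\varphi$.
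\end{remark}

\section{Seek $\ell$ approximate eigen-tuples for data with small noise}\label{sec:noise}
We return to the original formulation \eqref{eq:theta}. The extremal problem of Theorem~\ref{thm:count} is very special. Near a generic problem, far fewer eigen-tuples suffice to force the rank constraints.

\subsection{Rigid MEPs}
Let $1\le\ell\le N$. We call an MEP $C$ \emph{$\ell$-rigid} if it is simple and, for every $i$ and every choice of $\ell$ distinct eigenvalues, the corresponding vectors $\bz\otimes\bx_i$ span $\ker C_i$. Since $\dim\ker C_k=kn_k$, this requires $\ell\ge kn_k$. Note that $kn_k\le2^{k-1}n_k\le N$.

By Lemma~\ref{lm:MEP}, the $\ell$-rigid MEPs form an open set. Let $d_\ell(C)$ be the distance from $C$ to its complement. Then $d_\ell(C)>0$ if and only if $C$ is $\ell$-rigid, and $d_\ell(C)$ is nondecreasing in $\ell$.

\begin{lemma}\label{lm:span}
If $\ell_*<\ell\le N$, every simple MEP is $\ell$-rigid.
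\end{lemma}

\begin{proof}
Otherwise some row vector annihilates $\ell$ of the vectors $\bz\otimes\bx_i$ but not all of $\ker C_i$. Appending it to $C_i$ gives a regular RMEP with $\ell$ distinct eigenvalues whose $i$th block has rank $n_i+1$. This contradicts Theorem~\ref{thm:count}.
\end{proof}

A projective variety is \emph{nondegenerate} if it lies in no hyperplane. We quote two classical results. Part (a) is \cite[Proposition 18.10]{harr}, applied repeatedly. Part (b) follows from (a) and the General Position Theorem for curves \cite[Chapter III, \S1]{acgh}.

\begin{lemma}\label{lm:GP}
Let $X\subset\bbP^r$ be irreducible and nondegenerate, of dimension $d$ with $1\le d<r$. Let $\Lambda$ be a general linear subspace of codimension $q$.
\begin{enumerate}[{\rm (a)}]
\item If $q<d$, then $X\cap\Lambda$ is irreducible of dimension $d-q$ and spans $\Lambda$.
\item If $q=d$, then $X\cap\Lambda$ is finite, and any $r-d+1$ of its points span $\Lambda$.
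\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:generic}
Almost every MEP is $kn_k$-rigid.
\end{theorem}

\begin{proof}
For an irreducible nondegenerate $Y\subset\bbP^k$ put
\[
X_j(Y)=\big\{[\bz\otimes\bx]:\ [\bz]\in Y,\ 0\ne\bx\in\bbC^{n_j}\big\}\subset\bbP^{(k+1)n_j-1}.
\]
This variety is irreducible and nondegenerate, of dimension $\dim Y+n_j-1$.

Suppose $\dim Y\ge2$. We claim that for almost every $C_j$, the set $Y'=Y\cap V(\det W_j)$ is irreducible and nondegenerate, of dimension $\dim Y-1$. Apply Lemma~\ref{lm:GP}(a) to $X_j(Y)$ and $\Lambda=\bbP(\ker C_j)$, which has codimension $n_j$. The intersection is irreducible of dimension $\dim Y-1$ and spans $\Lambda$. Its image under $[\bz\otimes\bx]\mapsto[\bz]$ is $Y'$. So $Y'$ is irreducible of dimension at most $\dim Y-1$, and hence of exactly that dimension.

If $Y'$ lay in a hyperplane $\bu^{\T}\bz=0$, then $\ker C_j\subset\ker(\bu^{\T}\otimes I_{n_j})$. Both spaces have dimension $kn_j$, so they would be equal. The $k+1$ coefficient matrices of $W_j$ would then be multiples of a single matrix. Because $n_j\ge2$, this fails for almost every $C_j$. The claim follows.

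Now fix $i$. Starting from $Y=\bbP^k$, apply the claim to each $j\ne i$ in turn. We arrive at an irreducible nondegenerate curve $Y$, the common zero set of the $\det W_j$ with $j\ne i$. The variety $X_i(Y)$ has dimension $n_i$. By Lemma~\ref{lm:GP}(b), for almost every $C_i$, any $kn_i$ points of $X_i(Y)\cap\bbP(\ker C_i)$ span $\bbP(\ker C_i)$. If $C$ is simple, the points of this intersection are the $N$ distinct points $[\bz\otimes\bx_i]$.

The simple MEPs for which some $kn_i$ of these points fail to span form a relatively closed, hence measurable, set. By Fubini's theorem it has measure zero. Take the union over $i$, and use $kn_i\le kn_k$ and Lemma~\ref{lm:MEP}(c).
\end{proof}

\subsection{When does $\theta_\ell=\varphi$?}

\begin{lemma}\label{lm:equal}
Let $U_i\in\bbC^{m_i\times n_i}$ have orthonormal columns, and let $C=(U_i^{\HH}M_i)_{i=1}^k$. If $\sqrt\varphi<d_\ell(C)$, then $\theta_\ell=\theta_\ell^{\reg}=\varphi$. Moreover, the minimizers of \eqref{eq:theta} are exactly the truncated SVDs of $M$, and each of them has exactly $N$ eigenvalues.
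\end{lemma}

\begin{proof}
Take any $\what M$ with $\|\what M-M\|^2\le\varphi$, and put $\what C_i=U_i^{\HH}\what M_i$. Then $\|\what C-C\|<d_\ell(C)$, so $\what C$ is $\ell$-rigid. Also $\ker\what M_i\subset\ker\what C_i$, and the latter has dimension $kn_i$.

Suppose that $\what M$ is feasible for \eqref{eq:theta}. Its $\ell$ eigen-tuples are eigen-tuples of $\what C$. Their eigenvalues are distinct, because by Lemma~\ref{lm:MEP}(b) each eigenvalue of $\what C$ has only one independent eigenvector. Rigidity gives $\ker\what M_i=\ker\what C_i$, so $\rank(\what M_i)=n_i$ for all $i$. By \eqref{eq:EY}, $\|\what M-M\|^2=\varphi$ and $\what M$ is a truncated SVD.

Conversely, suppose that $\what M$ is a truncated SVD. Then $\dim\ker\what M_i\ge kn_i$, and again $\ker\what M_i=\ker\what C_i$. So $\what M$ is regular and has the same $N$ eigen-tuples as $\what C$. It is feasible for \eqref{eq:reg}, and hence for \eqref{eq:theta}.
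\end{proof}

\begin{lemma}\label{lm:strict}
Suppose that $\rank(M_k)>n_k$ and that some truncated SVD of $M$ has exactly $N$ eigenvalues. Then $\theta_\ell\le\theta_\ell^{\reg}<\varphi$ for every $\ell<kn_k$.
\end{lemma}

\begin{proof}
Write the truncated SVD as $(U_iC_i)_{i=1}^k$, with $U_i$ made of leading left singular vectors and $C_i=U_i^{\HH}M_i$. Then $C$ is simple. Let $\Pi_i$ be the orthogonal projector onto $\ker C_i$. Since $C_i$ has rank $n_i$, its kernel is the orthogonal complement of the leading right singular vectors. Hence $\sum_i\|M_i\Pi_i\|_{\F}^2=\varphi$ and $M_k\Pi_k\ne0$. Let $\br^{\HH}$ be a nonzero row of $M_k\Pi_k$, so that $\br\in\ker C_k$.

By Lemma~\ref{lm:span} with $\ell=N$, some $kn_k$ of the vectors $\bz\otimes\bx_k$ form a basis of $\ker C_k$. Discard one basis vector that has a nonzero coefficient in the expansion of $\br$, and select $\ell$ of the remaining $kn_k-1$ eigen-tuples. Let $\Pi_i'$ be the orthogonal projector onto the span of their vectors $\bz\otimes\bx_i$, and put $\what M_i=M_i(I-\Pi_i')$.

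Then $U_i^{\HH}\what M_i=C_i$, so $\what M$ is regular, and it has the $\ell$ selected eigenvalues. Since $\Pi_i'=\Pi_i\Pi_i'$, we have
\[
\|\what M_i-M_i\|_{\F}=\|M_i\Pi_i\Pi_i'\|_{\F}\le\|M_i\Pi_i\|_{\F}.
\]
The inequality is strict for $i=k$, because $\br\notin\range\Pi_k'$. Summing the squares gives $\|\what M-M\|^2<\varphi$.
\end{proof}

A \emph{noise-free problem} has the form $M^\circ=(U_i^\circ C_i^\circ)_{i=1}^k$, where $C^\circ$ is an MEP and each $U_i^\circ\in\bbC^{m_i\times n_i}$ has orthonormal columns. This is the model behind the noisy test problems of \cite[Section 6.1]{hzl}.

\begin{theorem}\label{thm:noise}
Let $M^\circ$ be a noise-free problem and put $\epsilon=\frac12d_{kn_k}(C^\circ)$. Then $\epsilon>0$ for almost every $C^\circ$, and every RMEP with $\|M-M^\circ\|<\epsilon$ has the following properties.
\begin{enumerate}[{\rm (a)}]
\item For $kn_k\le\ell\le N$ we have $\theta_\ell=\varphi$, and the minimizers of \eqref{eq:theta} are exactly the truncated SVDs of $M$.
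\item If $\rank(M_k)>n_k$, then $\theta_\ell<\varphi$ for every $\ell<kn_k$.
\end{enumerate}
For $\ell_*<\ell\le N$, conclusion {\rm (a)} holds for every simple $C^\circ$, with $\epsilon$ replaced by half the distance from $C^\circ$ to the MEPs that are not simple.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:generic} gives $\epsilon>0$ almost everywhere. Put $\eta=\|M-M^\circ\|$ and $C=((U_i^\circ)^{\HH}M_i)_{i=1}^k$. Then $\|C-C^\circ\|\le\eta$, and $\sqrt\varphi\le\eta$ by \eqref{eq:EY}. Whenever $2\eta<d_\ell(C^\circ)$, we therefore have
\[
d_\ell(C)\ge d_\ell(C^\circ)-\eta>\eta\ge\sqrt\varphi,
\]
and Lemma~\ref{lm:equal} applies. This proves (a), since $d_\ell\ge d_{kn_k}$. Together with Lemma~\ref{lm:span} it also proves the last assertion. Finally, Lemma~\ref{lm:equal} shows that the truncated SVDs have exactly $N$ eigenvalues, so (b) follows from Lemma~\ref{lm:strict}.
\end{proof}

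\begin{remark}
We add two comments on Theorem~\ref{thm:noise}.
\begin{enumerate}[(1)]
\item For $1<\ell<N$, it is suggested in \cite{hzl} to compute all $N$ eigen-tuples from the truncated SVD and keep $\ell$ of them. In the setting of part (a), any such selection solves \eqref{eq:theta} exactly.
\item The two thresholds can be far apart. For $k=2$ and $n_1=n_2=50$ we have $N=2500$, $\ell_*=2451$ and $kn_k=100$. We give no quantitative lower bound for $\epsilon$, which may be very small.
\end{enumerate}
\end{remark}

\section{Examples}\label{sec:egs}
The following examples, with $k=2$ and $m_2>n_2$, have $\theta_N=0<\varphi$. They show that neither condition in \eqref{eq:reg} can be omitted, even for $\ell=N$ and even if independent eigenvectors are required. Zero rows are added as needed.

\begin{example}[Repeated eigenvalues]
Let $W_1=(z_1-z_0)I_{n_1}$. Let $W_2$ be the matrix in \eqref{eq:grid} with the row $(z_1-z_0)\be_1^{\T}$ appended. The problem is regular and $\rank(M_2)=n_2+1$. For all $s$ and $t$, the vector $\be_s\otimes\be_t$ is an eigenvector for the eigenvalue $[1:1:t]$. So there are $N$ independent eigenvectors.
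\end{example}

\begin{example}[Lack of regularity]
Let $W_1=0$. Let $W_2$ have the rows $z_2\be_t^{\T}-z_0\be_{t+1}^{\T}$ for $1\le t<n_2$, together with $z_1\be_1^{\T}$ and $z_1\be_2^{\T}$. Again $\rank(M_2)=n_2+1$. Every point $[1:0:\tau]$ is an eigenvalue, with $\bx_2=[1,\tau,\dots,\tau^{n_2-1}]^{\T}$ and arbitrary $\bx_1\neq0$. Split $N$ distinct values of $\tau$ into $n_1$ groups of size $n_2$, and take $\bx_1=\be_s$ in group $s$. Vandermonde matrices with distinct nodes are nonsingular, so these $N$ distinct eigenvalues have independent eigenvectors.
\end{example}

\section{Conclusions}\label{sec:concl}
The rank-constrained problem of Han, Zhang and Li has the value $\varphi$ for all data. For $k\ge2$ and $2\le n_1\le\dots\le n_k$, the rank constraints can be removed in two ways. Among regular problems with distinct eigenvalues, more than $\ell_*$ eigenvalues force them for arbitrary data. In the original formulation, $kn_k$ eigen-tuples force them at the optimum when the data are close enough to a generic noise-free problem. Neither threshold can be lowered when $m_k>n_k$. Two questions remain open: the value of the distance below these thresholds, and an effective estimate of the admissible noise level.

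\appendix
\section{Proof of Lemma~\ref{lm:MEP}}\label{sec:app}
The proof uses only Lemmas~\ref{lm:CM} and~\ref{lm:eval}, which hold for all $k\ge1$, and the classical $u$-resultant.

(a) Passing to a compression enlarges the kernels, so we may assume that the problem is an MEP with finitely many eigenvalues. Let $h$ be a linear form that vanishes at none of them, and let $\cX=\bigotimes_i\coker W_i^{\T}$. By Lemma~\ref{lm:CM}, $h$ is a nonzerodivisor on $\cX$ and $\dim\cX_t=N$ for all $t\ge0$. So $\cX/h\cX$ is concentrated in degree $0$. By Lemma~\ref{lm:eval}, the evaluation map
\[
\bbC^N=\cX_0\longrightarrow\bigoplus_{\bp}\bigotimes_i\big(\bbC^{n_i}/\range W_i(\bp)^{\T}\big)
\]
is onto, where $\bp$ runs over the eigenvalues. Its transpose is the summation map $\bigoplus_{\bp}\bigotimes_i\ker W_i(\bp)\to\bbC^N$, which is therefore injective.

(b) By (a), a simple MEP has $N$ independent nonzero eigenspaces in $\bbC^N$, so each has dimension one. If $\rank(C_i)<n_i$, then $\det W_i\equiv0$, and the remaining $k-1$ determinants have infinitely many common zeros. Hence $\rank(C_i)=n_i$ and $\dim\ker C_i=kn_i$.

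(c) Let $R(C,\bu)$ be the resultant of $\det W_1,\dots,\det W_k$ and $\bu^{\T}\bz$ \cite[Chapters 3 and 4]{clo}. It is a polynomial in $C$ and $\bu$. It vanishes identically in $\bu$ if $C$ has infinitely many eigenvalues. Otherwise it is a nonzero constant times a product of $N$ factors $\bu^{\T}\bp$, where $\bp$ runs over the eigenvalues with their multiplicities.

Let $C^*$ be simple. For suitable $\bu_0$ and $\bu_1$, the polynomial $t\mapsto R(C^*,\bu_0+t\bu_1)$ has degree $N$ and distinct roots. The product of the coefficient of $t^N$ and the discriminant of $R(C,\bu_0+t\bu_1)$ is a polynomial in $C$. It is nonzero at $C^*$, and it is nonzero only at simple MEPs. This proves openness. Since the grid problem is simple, it also proves that the complement has measure zero.

The eigenvalues vary continuously, by unique factorization of $R(C,\cdot)$ and compactness of $\bbP^k$. The vectors $\bx_i$ span one-dimensional kernels by (b), so they vary continuously as well. \qed

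\end{document}
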